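# Hidden shirking in learning-based diagnosis and repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much quality self-interested agents can withhold without being avoided by agents that learn from end-to-end feedback. We consider acyclic networks of services in which tasks succeed or fail, qualities are constant during learning, and the learned assessments have converged. If an agent that underperforms on purpose must remain the first choice at its node, the guaranteed quality is found by taking the second-best option at every node.

For translation-invariant layered networks with independent faults of density $p$, we characterize when the resulting loss grows linearly with the depth for every $p>0$. If the successors of a node are consecutive nodes of the next layer, we determine this growth rate up to constant factors, also when agents shirk in cartels of bounded size. Without cartels, it is of order $p^{1/2}$ for two successors and $p^{5/2}$ for three. With four successors, full quality is kept at any depth with probability tending to 1 as $p\to0$.

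## 1 Introduction

A network of services depends on agents whose effort cannot be observed. Roos [8] showed that such a network can nevertheless repair itself. Each agent records how the tasks it passed on have ended, and in the limit it selects a best successor. He suggests that these learned assessments also give agents an incentive to execute tasks well.

This paper measures the strength of that incentive. An assessment punishes an agent only when a competitor looks better. Consider a forwarder that chooses between two carriers. If a defect further along the route lowers the assessment of the first carrier, the second can relax and still receive the work. This lowers the assessment of the forwarder, so that its competitor can relax as well. The effect of one fault thus travels upstream through agents that are all in working order. We ask *how far it travels, and which networks stop it*.

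The role of the second-best option is familiar. Braverman et al. [1] show that the second-largest mean is what a single learner can guarantee against strategic arms. In models of resale through intermediaries, local competition likewise determines how much value is passed upstream [6, 7]. Our first proposition is a recursion of this kind. Our subject is its behaviour in deep networks with rare random faults. A different min–max recursion with random costs is studied in [10].

Whether faults are contained turns out to be decided by Toom's criterion for noisy cellular automata [12]. That criterion says nothing about the size of the loss when they are not contained. Our main result, Theorem 2, gives the exact exponent of the loss for all networks with consecutive successors in which containment fails. It rests on the balance between nucleation and growth known from [2, 5]. We know of no earlier determination of these exponents, apart from the cases that reduce to last-passage percolation.

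Section 2 defines hidden shirking. Section 3 determines the quality that assessments guarantee, and shows that simple trial and error drives a network to this level. Section 4 treats layered networks with random faults, and Section 5 draws conclusions.

## 2 The model

We use the model of [8] with one destination and two outcomes. A network is a finite acyclic directed graph, with parallel arcs allowed, in which the destination $d$ is the only node without outgoing arcs. Each arc $a$ is a service with its own agent, also called $a$. We write $Out(n)$ for the services leaving node $n$, and $a^+$ for the node where $a$ ends.

A task handed to $a$ reaches $a^+$ with probability $q_a$, independently of everything else. Otherwise it fails beyond recovery. For a fixed profile $q=(q_a)$, and under the exploration requirements of [8], Theorem 1 of that paper states that the learned success probabilities converge to the *assessments* $Q(a)$ given by

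$$V(d)=1,\qquad Q(a)=q_aV(a^+),\qquad V(n)=\max_{a\in Out(n)}Q(a).$$

In the limit, tasks go only to agents with a maximal assessment. We use nothing else about the learning process.

Each agent has a *capacity* $\bar q_a\in(0,1]$ and chooses its quality $q_a\in(0,\bar q_a]$. A fault lowers the capacity. An agent *shirks* if $q_a<\bar q_a$.

**Definition 1.** *A profile is $r$-hidden if, at every node $n\ne d$, either no agent in $Out(n)$ shirks, or the shirking agents are exactly those with a maximal assessment and there are at most $r$ of them. The guaranteed quality $W_r(n)$ is the infimum of $V(n)$ over all $r$-hidden profiles.*

For $r=0$ nobody shirks, which is the situation of [8]. For $r=1$ every shirker is assessed strictly above its competitors, so the diagnosis recommends it. Larger values of $r$ allow cartels whose members match each other's assessment.

The condition is local. A shirker keeps the tasks that reach its node, and we do not ask how many tasks do reach it. We also leave out payments that depend on the outcome, in order to isolate the effect of the assessments. Throughout, every node other than $d$ has more than $r$ outgoing services.

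## 3 The quality guaranteed by learned assessments

*First we ask how low the quality can be if no shirker is avoided.* Ranks are always counted with multiplicity.

**Proposition 1.** *We have $W_r(d)=1$. For $n\ne d$, $W_r(n)$ is the $(r+1)$-th largest of the numbers $\bar q_aW_r(a^+)$ with $a\in Out(n)$.*

*Proof.* Let $W$ solve this recursion, and let $t(n)$ be the length of a longest path from $n$ to $d$. Fix $\varepsilon>0$. By induction on $t(n)$ we show that every $r$-hidden profile has $V(n)\ge W(n)$, and we construct one with $V(n)\le(1+\varepsilon)^{t(n)}W(n)$.

- *Initialization step.* At $d$, both $V$ and $W$ equal 1.
- *Induction step.* At least $r+1$ agents in $Out(n)$ have $\bar q_aW(a^+)\ge W(n)$. In an $r$-hidden profile one of them does not shirk, so $V(n)\ge W(n)$.

  For the construction, let $y>0$ be the $(r+1)$-th largest of the numbers $\bar q_aV(a^+)$. Then $y\le(1+\varepsilon)^{t(n)-1}W(n)$. If none of these numbers exceeds $y$, let nobody shirk. Otherwise choose $y'\in(y,(1+\varepsilon)y)$ below all those that exceed $y$. The at most $r$ agents concerned set $q_a=y'/V(a^+)$, and the others work at capacity. Definition 1 then holds at $n$, and $V(n)=y'$. □

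With two services per node, $W_1(n)$ is therefore the success probability of the *worst* route from $n$ to $d$, with all agents working at capacity.

*The next question is whether agents without any view of the network can find this level.* Let time proceed in rounds, each long enough for the assessments to converge. In every round, one agent with a maximal assessment is *preferred* at each node, with ties broken arbitrarily. Write $q_a=\bar q_ae^{-\sigma_a}$ and fix a step size $\delta>0$. After each round, a preferred agent replaces $\sigma_a$ by $\sigma_a+\delta$, and every other agent replaces it by $\max(0,\sigma_a-2\delta)$.

**Proposition 2.** *Let every node other than $d$ have at least two services. From any initial profile, and in all sufficiently late rounds, every node satisfies*
$$|\ln V(n)-\ln W_1(n)|\le\tfrac32\,(3^{t(n)}-1)\,\delta .$$

*Proof.* The error at $d$ is 0. By induction it suffices to show the following: if the error is eventually at most $\eta$ at all successors of $n$, then it is eventually at most $3\eta+3\delta$ at $n$.

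Number the services at $n$ so that $z_a=\ln(\bar q_aW_1(a^+))$ is non-increasing in $a$. Then $z_2=\ln W_1(n)$. Put $u_a=\sigma_a+z_2-z_a$. We have $u_a\ge0$ for $a\ge2$, and $u_a\le\sigma_a$ for $a\le2$. In late rounds, $\ln W_1(n)-\ln Q(a)$ is within $\eta$ of $u_a$. Hence a preferred agent $a$ has $u_a\le u_b+2\eta$ for all $b$.

If $u_1<-2\eta$, agent 1 is preferred and $u_1$ rises by $\delta$. It never falls by more than $2\delta$ in one round. So eventually $\min_au_a\ge-2\eta-2\delta$.

The sum $\Sigma=\max(u_1,0)+u_2$ rises by at most $\delta$ per round. Suppose $\Sigma\ge2\eta+4\delta$. Then some $b\in\{1,2\}$ that is not preferred has $u_b\ge2\delta$. This is clear if neither is preferred, and otherwise it follows from $\Sigma\le2\max(u_b,0)+2\eta$. Since $\sigma_b\ge u_b$, the term $u_b$ falls by $2\delta$, and $\Sigma$ falls by at least $\delta$. So eventually $\Sigma\le2\eta+5\delta$, and hence $\min_au_a\le\eta+\frac52\delta$.

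The claim follows because $\ln W_1(n)-\ln V(n)$ is within $\eta$ of $\min_au_a$. □

For small steps, the worst case is thus approximately what results when agents relax while they are chosen and work harder while they are not.

## 4 Layered networks with random faults

Fix a set $S\subset\mathbb Z^D$ of $w>r$ offsets. The network has nodes $(x,t)$, where $x\in\mathbb Z^D$ and the layer $t$ counts the services still needed. For $t\ge1$ and $s\in S$, a service leads from $(x,t)$ to $(x+s,t-1)$. We say that this service belongs to layer $t$. All nodes of layer 0 are identified with $d$. Tasks start at $(0,h)$, so only finitely many nodes matter.

The network in the experiments of [8] corresponds to $D=1$ and $S=\{0,1\}$, except that we accept delivery anywhere in the last layer.

Each service is *faulty* with probability $p\in(0,1)$, independently of the others. A faulty service has capacity $\beta\in(0,1)$, and the others have capacity 1. Put $m=w-r$. By Proposition 1, $W_r(x,t)=\beta^{L(x,t)}$, where the *loss* $L$ satisfies $L(x,0)=0$ and

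$$L(x,t)=\text{the $m$-th largest of }\ \xi(x,t,s)+L(x+s,t-1),\quad s\in S.\tag{1}$$

Here $\xi$ is 1 for a faulty service and 0 otherwise. We write $L_h=L(0,h)$.

Our lower bounds use a standard block argument. For an integer $X\ge1$ and $i\in\mathbb Z^D$, let $J_i=iX+\{0,\dots,X-1\}^D$ and $H(i,t)=\min_{x\in J_i}L(x,t)$.

**Lemma 1.** *Let $T\ge1$. Suppose that for all $i$ and $t\ge0$ there is an event $E(i,t)$, determined by the faults in layers $t+1,\dots,t+T$, that fails with probability at most $\varepsilon_D=(2e3^D)^{-2}$, and such that*
$$H(i,t+T)\ge\min_{|j-i|_\infty\le1}H(j,t)+\mathbf 1_{E(i,t)} .$$
*Then $P(L_h<N/2)\le e^{-N}$, where $N=\lfloor h/T\rfloor$.*

*Proof.* Apply the inequality $N$ times. This gives $L_h\ge\sum_{b=1}^N\mathbf 1_{E(i_b,h-bT)}$ for one of at most $3^{DN}$ sequences $(i_b)$. For a fixed sequence the events are independent, so more than half of them fail with probability at most $2^N\varepsilon_D^{N/2}$. A union bound completes the proof. □

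*Which sets $S$ contain the effect of faults?* Call $S$ *$r$-robust* if the convex hulls of its $(r+1)$-element subsets have no common point.

**Theorem 1.** *(i) If $S$ is $r$-robust, then $\inf_hP(L_h=0)\to1$ as $p\to0$.*

*(ii) Otherwise, for every $p\in(0,1)$ there is a $c>0$ such that $P(L_h\ge ch)\to1$ as $h\to\infty$.*

*Proof.* We use two results of Toom [12], in the form given in [11, Theorem 2 and Proposition 3]. Let $\mathcal A$ be a finite non-empty family of finite non-empty subsets of $\mathbb Z^D$. Consider the automaton in which cell $x$ takes state 1 if $x+A$ was entirely in state 1 for some $A\in\mathcal A$, and takes state 0 otherwise. It is an *eroder* if every finite set of zeros disappears in finite time.

- The automaton is an eroder if and only if the convex hulls of the sets in $\mathcal A$ have no common point.
- Start an eroder from all ones, and set each cell at each step to 0 independently with probability $\pi$. Then the probability that a given cell is 1 tends to 1 as $\pi\to0$, uniformly in time.

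Let $\mathcal A$ consist of the $(r+1)$-element subsets of $S$.

(i) Set cell $x$ to 0 at step $t$ whenever a faulty service leaves $(x,t)$. This has probability $\pi\le wp$. By (1) and induction, state 1 implies loss 0.

(ii) There is a finite set $Z$ of zeros from which the unperturbed automaton has, after any number $j\ge0$ of steps, a zero at some site $y_j$. By (1), the set where $L\ge1$ spreads at least as the zeros do. So $L(x,T)\ge1$ if, for some $u\in\{1,\dots,T\}$, all services leaving $(x-y_{T-u}+Z)\times\{u\}$ are faulty. As in Toom's proof of instability, these $T$ events are independent, and therefore
$$P(L(x,T)=0)\le(1-p^{w|Z|})^T .$$

Take $X=T(1+\max_{s\in S}|s|_\infty)$. Let $E(i,t)$ be the event that the recursion, restarted from 0 in layer $t$, is positive on all of $J_i$ in layer $t+T$. Recursion (1) is monotone and commutes with adding a constant, so the inequality of Lemma 1 holds. The event fails with probability at most $X^D(1-p^{w|Z|})^T$, which is below $\varepsilon_D$ for large $T$. □

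**Corollary 1.** *An $r$-robust set of $w$ offsets exists in $\mathbb Z^D$ if and only if $w\ge(r+1)(D+1)/D$. For $D=1$, every set with $w\ge2r+2$ is $r$-robust.*

*Proof.* The inequality is equivalent to $(D+1)(w-r-1)\ge w$. If it fails, any $D+1$ subsets of $S$ of size $r+1$ share an element. By Helly's theorem, all the hulls then share a point.

If it holds, divide $w$ lattice points into $D+1$ groups of size at most $w-r-1$. Place the groups at bounded distance from the vertices of a large simplex. For each group, take $r+1$ points outside it. Their hull lies at bounded distance from the opposite facet. The facets have no common point, so for a large enough simplex neither do these hulls.

For $D=1$, take the $r+1$ smallest and the $r+1$ largest offsets. □

So two successors suffice when agents are honest. Against individual shirkers, four are needed if the layers are lines, and three if they are planes.

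*We now ask how much is lost when there are too few successors.*

**Theorem 2.** *Let $S$ consist of $w$ consecutive integers, where $r+1\le w\le2r+1$. Put $m=w-r$ and*
$$\theta=\begin{cases}m^2/2&\text{if }w\le2r,\\(m^2+1)/2&\text{if }w=2r+1.\end{cases}$$
*There are constants $c,C>0$, depending only on $w$, such that for all $p\in(0,1)$ and $h\ge Cp^{-\theta}$,*
$$P\big(c\,hp^\theta\le L_h\le C\,hp^\theta\big)\ \ge\ 1-3e^{-c\,hp^\theta}.$$

*Proof.* Translating $S$ gives an isomorphic network, so let $S=\{-(m-1),\dots,w-m\}$. The two cases are $w\ge2m$ and $w=2m-1$. In both, $S$ contains $\{-(m-1),\dots,m-1\}$. Put $v=1$ in the first case and $v=p$ in the second. Then

$$p^{2\theta}=v\,p^{m^2}\qquad\text{and}\qquad p^\theta\le v.\tag{2}$$

We will see that a new level of loss starts from $m^2$ nearby faults and then spreads at a speed of order $v$.

*Lower bound.* Let $I$ be an interval of at least $m$ sites. Three facts follow directly from (1).

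- (F1) If $L(\cdot,t)\ge k$ on $I$, then $L(\cdot,t+1)\ge k$ on $I$.
- (F2) If in addition $|I|=m$ and all $m^2$ services from $I\times\{t+1\}$ to $I\times\{t\}$ are faulty, then $L(\cdot,t+1)\ge k+1$ on $I$.
- (F3) Let $y$ be the site just left of $I$, with $L(y,t)\ge k$ and $L(\cdot,t)\ge k+1$ on $I$. Then $L(y,t+1)\ge k+1$, provided that $w\ge2m$ or the service from $(y,t+1)$ to $(y,t)$ is faulty.

For a constant $K\ge2m$, put $X=\lceil Kvp^{-\theta}\rceil\ge K$ and $T=2\lceil4X/v\rceil\le20Kp^{-\theta}$. Fix $\lfloor X/m\rfloor$ disjoint intervals of $m$ sites in $J_{i+1}$. The event $E(i,t)$ has two parts.

First, the fault pattern of (F2) must occur on one of these intervals in one of the first $T/2$ layers after $t$. By (2), this fails with probability at most
$$\exp\Big(-\frac X{2m}\cdot\frac{4X}v\,p^{m^2}\Big)\le e^{-2K^2/m}.$$

Second, put a marker on the left end of the leftmost interval on which the pattern occurred. In each of the next $T/2$ layers, move the marker one site to the left if the proviso of (F3) holds for that site. The marker must move at least $2X$ times. The number of moves is binomial with mean $vT/2\ge4X$. By Chernoff's bound, this fails with probability at most $e^{-X/2}\le e^{-K/2}$.

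Let $k=\min(H(i,t),H(i+1,t))$. By (F1), the loss stays at least $k$ on $J_i\cup J_{i+1}$. On $E(i,t)$, fact (F2) creates an interval with loss at least $k+1$. Facts (F1) and (F3) extend it along with the marker until it covers $J_i$. For a large constant $K$, Lemma 1 therefore applies and gives the lower bound.

*Upper bound.* Let $G(x,t)$ be the $m$-th largest of $L(x+s,t)$, $s\in S$. Then $G(\cdot,0)=0$ and

$$G(x,t-1)\le L(x,t)\le G(x,t-1)+1,\tag{3}$$

with equality on the left if no faulty service leaves $(x,t)$. Put $R=m^2w$. The first claim shows that starting a level gradually takes no fewer faults than (F2) does.

*Claim A. Let $G(x,t)\ge k\ge1$. Then there are $i\in\{1,\dots,\min(m^2,t)\}$ and $y$ with $|y-x|\le R$ such that one of the following holds:*

- *(a) $G(y,t-i)\ge k$;*
- *(b) $G(y,t-i)\ge k-1$, and at least $m^2$ faulty services leave the nodes $(z,u)$ with $|z-x|\le R$ and $t-i<u\le t$.*

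Choose a set $A_0\subseteq x+S$ of $j_0=m$ sites with loss at least $k$ in layer $t$. At step $i\ge1$ we have a set $A_{i-1}$ of $j_{i-1}\in\{1,\dots,m\}$ sites, within distance $iw$ of $x$, with loss at least $k$ in layer $t-i+1$. In particular $i\le t$.

Take the site $y\in A_{i-1}$ that has the most successors with loss at least $k$ in layer $t-i$. Let $A_i$ be the set of these successors and let $j_i=|A_i|$. If $j_i\ge m$, then (a) holds.

Otherwise, by (1), at least $m-j_i$ faulty services leave each node of $A_{i-1}$. So this layer contributes at least $j_{i-1}(m-j_i)\ge1$ faults. Moreover,
$$j_{i-1}(m-j_i)-m(j_{i-1}-j_i)=j_i(m-j_{i-1})\ge0 .$$
Summing over the steps, the number of faults found so far is at least $\max\{i,\ m(m-j_i)\}$. If it has reached $m^2$, then (b) holds by (3). If it has not, then $i<m^2$ and $j_i\ge1$, and we take another step. This proves Claim A.

*Claim B. Let $w=2m-1$, let $t\ge1$, and let $I$ be an interval of $m$ sites. If no faulty service leaves $I\times\{t\}$, then $\max_IG(\cdot,t)\le\max_IG(\cdot,t-1)$.*

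This is a form of the fact that median filters preserve runs of length $m$ [3]. Let $x\in I$ and $G(x,t)=k$. The window $x+S$ has $2m-1$ sites and contains $I$. At least $m$ of its sites have loss at least $k$ in layer $t$, so one such site $z$ lies in $I$. Then $G(z,t-1)=L(z,t)\ge k$, which proves Claim B.

Now assume $hp^\theta\ge1$, and put $k_0=\lceil K'hp^\theta\rceil$ for a constant $K'\ge1$. If $L_h>k_0$, then $G(0,h-1)\ge k_0$ by (3). We trace this loss towards layer 0. We maintain a triple $(y,t,k)$ with $G(y,t)\ge k$, starting from $(0,h-1,k_0)$. As long as $k\ge1$, we select a *stop* $(x,u)$ as follows.

- If $w\ge2m$, take $(x,u)=(y,t)$.
- If $w=2m-1$, let $I=\{y,\dots,y+m-1\}$. Take the smallest $u$ such that $G(x,u)\ge k$ for some $x\in I$, and take such an $x$. Then $1\le u\le t$, and by Claim B a faulty service leaves $I\times\{u\}$.

Claim A, applied at the stop, gives the next triple. In case (a) we keep $k$. In case (b) we lower $k$ by one and call the stop a *nucleus*.

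The layers of the stops strictly decrease, so the procedure ends, and it does so with exactly $k_0$ nuclei. The faults of different nuclei lie in different layers. Each stop is within distance $R'=R+m$ of the previous one, and the first is within distance $R'$ of 0. Below, $C_1,C_2,C_3$ depend only on $w$.

We first bound the number of stops. It is always at most $h$. If $w=2m-1$, each stop needs a fault among at most $2mw$ specified services of its own layer. So the probability of $M$ or more stops is at most
$$\binom hM(2R'+1)^M(2mwp)^M ,$$
which is at most $e^{-M}$ for $M=\lceil C_1hp\rceil$ with $C_1\ge1$ large. Hence in both cases, outside an event of probability at most $e^{-hp^\theta}$, the positions $x_1,\dots,x_{k_0}$ of the nuclei satisfy
$$\sum_{j=1}^{k_0}|x_j-x_{j-1}|\le B:=\lceil C_2vh\rceil,\qquad x_0=0 .$$

We now discard the other stops and count only the nuclei. There are at most $\binom h{k_0}$ choices of their layers, and at most $2^{k_0}\binom{B+k_0}{k_0}$ choices of positions obeying this bound. For each nucleus there are at most $C_3$ choices of its $m^2$ faulty services. These $k_0m^2$ services are distinct. The probability that such a configuration exists is therefore at most
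$$\left(\frac{2e^2C_3\,h(B+k_0)\,p^{m^2}}{k_0^2}\right)^{k_0}\le\left(\frac{2e^2C_3(C_2+K'+2)}{K'^2}\right)^{k_0}.$$
Here we used (2), which also gives $B+k_0\le(C_2+K'+2)vh$. For a large constant $K'$, the right-hand side is at most $e^{-k_0}$. So $P(L_h>k_0)\le2e^{-hp^\theta}$. □

For $r=1$, the theorem gives a loss per layer of order $p^{1/2}$ with two successors, and of order $p^{5/2}$ with three. In the first case, two known limit theorems also give the leading constant.

**Proposition 3.** *Let $S=\{0,1\}$, $r=1$ and $\rho=2p-p^2$. For fixed $p$ and $\varepsilon>0$, with probability tending to 1 as $h\to\infty$,*
$$\frac{\sqrt\rho}{1+\sqrt\rho}-\varepsilon\ \le\ \frac{L_h}h\ \le\ \frac{\sqrt\rho}{1-\sqrt\rho}+\varepsilon .$$
*Both fractions are asymptotic to $\sqrt{2p}$ as $p\to0$.*

*Proof.* Draw the routes as up-right paths of $h$ steps in $\mathbb N^2$. Then $L_h$ is the largest number of faulty services on a route. Mark a node if one of its two services is faulty. The marks are independent and have probability $\rho$.

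A route can pass through any chain of marks that increases strictly in both coordinates, using a faulty service at each mark. By [9], the length of the longest such chain in a square of side $N$, divided by $N$, converges in probability to $2\sqrt\rho/(1+\sqrt\rho)$. Taking $N=\lfloor h/2\rfloor$ gives the lower bound.

The marks are dominated by independent geometric weights $g$ with $P(g\ge j)=\rho^j$. By [4], the largest weight of an up-right path in $[0,xh]\times[0,yh]$, divided by $h$, converges in probability to
$$\frac{\rho(x+y)+2\sqrt{\rho xy}}{1-\rho}\ \le\ (x+y)\frac{\sqrt\rho}{1-\sqrt\rho}.$$
Every route lies in one of the $K$ rectangles with $x=(b+1)/K$ and $y=1-b/K$, where $0\le b<K$. Letting $K$ grow gives the upper bound. □

For example, if one service in a hundred is faulty, the loss in a deep network lies between 0.12 and 0.17 per layer with high probability. Honest agents that choose their successors blindly meet only 0.01 faulty services per layer on average.

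## 5 Conclusions

This paper determined the quality that converged assessments guarantee when agents may shirk as long as they remain the first choice at their node. Honest agents need one good option at a node to repair a fault, whereas restraining a shirker takes two. In a network with two successors per node, learning therefore guarantees only the quality of the worst route.

For translation-invariant networks with random faults, a convex hull condition decides whether rare faults are contained. For consecutive successors we obtained the exact exponent of the loss whenever they are not, for every cartel size.

Several questions remain open. First, Theorem 2 leaves the leading constants undetermined, for instance for three successors. Second, our agents ignore the effect of their quality on the traffic that reaches their node, so the results are not statements about equilibria of agents that know the whole network. Third, Corollary 1 concerns translation-invariant networks, and irregular designs might need fewer successors. Fourth, one may ask how small outcome-dependent payments can be while still stopping the spread of shirking.
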